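# Optimizing over Coarse-Correlated Equilibria of Smooth Games: A Hardness Result and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a coarse-correlated equilibrium (CCE) that approximately maximizes a given objective. The main theorem of Zhao, Trott, Xiong and Zheng states that smooth games allow this in polynomial time, up to the price of anarchy. However, we show that this statement is equivalent to P = NP, with hardness already in linear congestion games. We therefore do not prove it at full strength, and no proof exists unless P = NP. Instead, we prove a corrected theorem under one additional hypothesis. This hypothesis holds whenever the unproved step of the original argument does, and also in every zero-sum polymatrix game. The proof uses one run of no-regret dynamics and one summed inequality.

## 1 Introduction

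We study the problem of selecting an equilibrium of a succinct game according to an objective $\nu$. A principal faces this problem when it evaluates a policy against the agents' most damaging response. In that case, $\nu$ is the negative of the principal's utility.

Theorem 1 of Zhao et al. (2023) states that smoothness makes the problem tractable for any linear objective. Their proof nests no-regret dynamics inside Blackwell approachability. It relies on the assertion that a family of auxiliary games inherits smoothness from the original game and the objective. That assertion is false, and the theorem needs a further hypothesis. With this hypothesis, the nested construction becomes unnecessary.

**Summary of results.**

1. *We show that the stated theorem holds if and only if P = NP* (Theorem 1). Its corollary for linear congestion games also fails unless P = NP.
2. *We locate the gap* (Proposition 1). The asserted inheritance of smoothness forces every agent to have a dominant strategy.
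3. *We give a short proof of a corrected theorem* (Theorem 2). It keeps the price-of-anarchy factor and the form of the running time. It needs no approachability, halfspace oracle or binary search.

These results do not concern the experiments of Zhao et al.

## 2 Related Work

**Optimal Equilibria.** Papadimitriou and Roughgarden (2008) show that optimal correlated equilibria are NP-hard to compute in many succinct games, including congestion games. Closest to our negative result, Barman and Ligett (2015) show that it is hard even to beat the welfare of the worst CCE. We borrow their device of an outside option that enforces a threshold. In contrast to their reduction, we give the option to a single agent and let the objective depend on that agent alone, which makes the objective smooth. We know of no earlier correction or alternative proof of the theorem of Zhao et al.

**Smoothness.** Summing the equilibrium inequalities against one fixed deviation is the argument of Roughgarden (2015). Our additional hypothesis extends the Minty condition, which Anagnostides and Sandholm (2023) relate to smoothness. Our application to zero-sum polymatrix games uses the structure studied by Cai et al. (2016).

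**Regularization.** Selecting an equilibrium by adding a small multiple of the objective to each utility is Tikhonov regularization (Facchinei and Pang 2003). Closest to our positive result, Kaushik and Yousefian (2021) obtain rates for convex objectives in monotone problems. They discard the equilibrium term by its sign and divide by the regularization weight. We use the same step, with smoothness in place of convexity. The practical algorithm of Zhao et al. also mixes the utilities with the objective, using adaptive weights.

## 3 Problem Formulation

**Notation.** The principal's policy is fixed and omitted. A game $G$ has $n$ agents with action sets $A_i$ and utilities $u_i:A\to\mathbb R$, where $A=\prod_i A_i$ and $m=\sum_i|A_i|$. Functions on $A$ extend to distributions by expectation. For a distribution $z$ on $A$, we write $z_i$ for its $i$th marginal.

A distribution $x$ is an *$\epsilon$-CCE* if $u_i(j,x_{-i})-u_i(x)\le\epsilon$ for all $i$ and $j\in A_i$. A CCE is a $0$-CCE. Given $\nu:A\to\mathbb R$, let $\mathrm{OPT}$ be the maximum of $\nu$ over all CCEs. Let $\tilde G$ be the game on $A$ in which every agent has utility $\nu$.

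**Succinct Games.** We use the model of Zhao et al. Games have polynomial-size descriptions, polynomially many agents and actions, and polynomially bounded payoffs. Expectations of $u_i$ and $\nu$ under product distributions are computable in polynomial time. Algorithms output mixtures of product distributions. Scaling all payoffs into $[-1,1]$ preserves smoothness and changes $\epsilon$ only by a polynomial factor.

**Definition 3.1 (Smooth Games).** Let $\lambda>0$ and $\mu<1$. A game with costs $c_i=-u_i$ and social cost $C=\sum_i c_i$ is *$(\lambda,\mu)$-smooth* if
$$\sum_i c_i(b_i,a_{-i})\le\lambda C(b)+\mu C(a)\qquad\text{for all }a,b\in A.$$

By averaging, $b$ may be replaced by any distribution $z$. Writing $\kappa=\lambda/(1-\mu)$, smoothness of $\tilde G$ reads
$$\sum_i\big[\nu(z_i,a_{-i})-\nu(a)\big]\ \ge\ n(1-\mu)\big(\kappa\,\nu(z)-\nu(a)\big).\tag{1}$$
Taking $z=a$ gives $\kappa\nu\le\nu$. For positive $\nu$, the factor $\kappa\le1$ is the reciprocal of the usual price-of-anarchy bound. For negative $\nu$, the factor $\kappa\ge1$ is that bound for the cost $-\nu$.

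**Problem.** The statement at issue is the following.

> **Claim** (Zhao et al. 2023, Theorem 1). Let $G$ be $(\lambda_G,\mu_G)$-smooth, let $\tilde G$ be $(\lambda_{\tilde G},\mu_{\tilde G})$-smooth, and put
> $$\rho=\frac{\lambda_{\tilde G}}{1-\max\{\mu_G,\mu_{\tilde G}\}}.$$
> Given $y\le\mathrm{OPT}$, one can compute an $\epsilon$-CCE $x$ with $\nu(x)\ge y/\rho-\epsilon$ in time $\mathrm{Poly}(1/\epsilon,n,m,\rho)$.

When $y/\rho>\mathrm{OPT}$, the Claim fails even for constant $\nu$. We therefore read it as applying only when $y/\rho\le\mathrm{OPT}$. Lemma 2 of Zhao et al. has the target $\rho\cdot\mathrm{OPT}$ instead, which is the form consistent with (1). Our hard instances have $\rho=1$, so they apply to both forms.

**Standard Tools.** We cite two results.

- Deciding whether a graph has an independent set of size $k$ is NP-complete (Karp 1972).
- In a game with payoffs in $[-2,2]$, let every agent run Hedge on its expected payoffs for $O(\delta^{-2}\log m)$ rounds. The uniform mixture of the product distributions played is then a $\delta$-CCE (Cesa-Bianchi and Lugosi 2006).

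## 4 Finding Near-Optimal Equilibria of Smooth Games Is Hard

In this section, we first settle the status of the Claim. We then identify the step of its proof that fails.

**Theorem 1.** *The Claim holds if and only if P = NP. It implies P = NP even when restricted to linear congestion games with two actions per agent, with $\nu$ the indicator of one agent's action and $\rho=1$.*

The reduction is as follows. Let $H$ be a graph on $h$ vertices, let $1\le k\le h$, and put $K=3h^2$. There is one agent for each vertex $v$ and one further agent $*$, so $n=h+1$. Every agent chooses $0$ or $1$. For a profile $a$, let $S$ be the set of vertices $v$ with $a_v=1$. Define
$$c_v(a)=K+h\,a_v\sum_{w\sim v}a_w+a_*(1-a_v),\qquad c_*(a)=K+a_*(k-|S|),\qquad \nu(a)=a_*.$$
These are multilinear polynomials of degree at most two, so their expectations under product distributions are easy to compute. Appendix A.1 writes the game as a linear congestion game.

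**Lemma 1.** *If $H$ has an independent set of size $k$, then $\mathrm{OPT}=1$. Otherwise, every $\epsilon$-CCE $x$ has $\nu(x)\le3\epsilon$.*

*Proof.* In the first case, let $S$ be a maximum independent set and let $a_*=1$.

- A vertex in $S$ pays $K$, and would pay $K+1$ by switching.
- A vertex outside $S$ pays $K+1$. It has a neighbor in $S$, so it would pay at least $K+h$ by switching.
- Agent $*$ pays at most $K$, and would pay $K$ by switching.

This profile is a pure Nash equilibrium with $\nu=1$.

In the second case, let $e(S)$ count the edges inside $S$. Deleting one endpoint of each leaves an independent set, so $|S|-e(S)\le k-1$ for every $S$. Let $g_i(a)=c_i(a)-c_i(0,a_{-i})$ be the gain from deviating to $0$. Then
$$g_*=a_*(k-|S|)\ge a_*-e(S),\qquad \sum_v g_v=2h\,e(S)-a_*|S|\ge 2h\,e(S)-h\,a_*.$$
Hence $a_*\le 2g_*+\frac1h\sum_v g_v$ at every profile. Under an $\epsilon$-CCE, each $g_i$ has expectation at most $\epsilon$, so $\nu(x)\le3\epsilon$. ∎

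*Proof of Theorem 1.* All costs lie in $[K-h^2,K+h^2]=[2h^2,4h^2]$, so $G$ is $(2,0)$-smooth. Since $\nu$ depends on one agent only,
$$\sum_i\nu(b_i,a_{-i})=\nu(b)+(n-1)\nu(a).\tag{2}$$
Thus $\tilde G$, whose social cost is $-n\nu$, is $(\frac1n,1-\frac1n)$-smooth with equality. These parameters give $\rho=1$.

Assume the Claim. Run its algorithm with $y=1$ and $\epsilon=1/5$, stopping at its promised time bound. Accept exactly when the output is a $\frac15$-CCE with $\nu\ge\frac45$, which can be checked in polynomial time. If $H$ has an independent set of size $k$, then $y=\mathrm{OPT}$ and we accept. Otherwise, every $\frac15$-CCE has $\nu\le\frac35$ and we reject. Hence P = NP.

The converse is a standard sampling argument, given in Appendix A.2. ∎

The same test with $\epsilon=1/(5p(n))$ separates $4\epsilon$ from $3\epsilon$, which gives the following.

**Corollary 1.** *Let $p\ge1$ be a polynomial. Unless P = NP, no $\mathrm{Poly}(1/\epsilon,n,m)$ algorithm finds an $\epsilon$-CCE with $\nu(x)\ge\mathrm{OPT}/p(n)-\epsilon$ in these linear congestion games.*

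In particular, this rules out the factor $0.4$ in Corollary 1 of Zhao et al., unless P = NP.

**Remarks.** The hardness survives the following changes to the Claim.

- *Another formula for $\rho$.* Corollary 1 covers every polynomially bounded loss. Also, Lemma 1 does not depend on $K$. For any fixed $\gamma>0$, raising $K$ to at least $h^2(1+2/\gamma)$ makes $G$ $(1+\gamma,0)$-smooth.
- *Nonnegative costs in $\tilde G$.* Take $\nu=a_*-1$. Equation (2) still holds, and $\mathrm{OPT}=0$ when the independent set exists. Any multiplicative guarantee then forces $\mathbb E[a_*]\ge1-\epsilon$.
- *Smoothness of $G$ measured against $C=-\nu$.* Take $\nu=a_*-2$. Then $1\le C\le\sum_i c_i$, the game $G$ is $(4nh^2,0)$-smooth, and again $\rho=1$.
- *Randomized algorithms or sample access to $x$.* Estimating $\nu(x)$ and the deviation gains to within $\epsilon/10$ preserves the gap and gives NP ⊆ BPP.

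### 4.1 The Gap in the Original Argument

For nonnegative weights $\beta=(\beta_0,(\beta_{ij}))$, Zhao et al. run no-regret dynamics in the game $G_\beta$ with costs
$$c_i^\beta(a)=-\frac{\beta_0}{n}\nu(a)+\sum_{j\in A_i}\beta_{ij}\big[u_i(j,a_{-i})-u_i(a)\big].$$
Their Lemma 2 rests on the assertion that every $G_\beta$ is smooth with ratio $\rho$. However, $G_\beta$ depends only on differences of the utilities $u_i$. A constant such as $K$, which suffices to make $G$ smooth, cancels from these differences. The assertion is in fact very restrictive.

**Proposition 1.** *Suppose every $G_\beta$ is $(\lambda,\mu)$-smooth. Then so is $\tilde G$, and every CCE $z$ of $G$ satisfies $u_i(z_i,a_{-i})\ge u_i(a)$ for all $i$ and $a$. That is, each $z_i$ is a dominant strategy.*

*Proof.* Taking $\beta_0=n$ and all other weights zero gives $\tilde G$. Next, fix $i$ and $a$, and let $\beta_{i,a_i}=1$ be the only nonzero weight. The social cost of $G_\beta$ satisfies $C^\beta(a)=0$ and $C^\beta(z)=u_i(a_i,z_{-i})-u_i(z)\le0$. Smoothness gives
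$$u_i(a)-u_i(z_i,a_{-i})\le\lambda C^\beta(z)+\mu C^\beta(a)\le0.\qquad∎$$

The assertion is therefore false without any complexity assumption. For example, let two agents each choose one of two links and pay its load. This game is $(2,0)$-smooth and has no dominant strategies.

## 5 Finding Near-Optimal Equilibria with One Run of No-Regret Dynamics

We now recover the price-of-anarchy guarantee from a much weaker property than dominance. It is enough for the inequalities of Proposition 1 to hold after summing over agents, at a single optimal CCE.

**Definition 5.1 (Attracting Distributions).** Given $\kappa$, a distribution $z$ is *attracting* if there is a $\theta\ge0$ such that
$$\sum_i\big[u_i(z_i,a_{-i})-u_i(a)\big]\ \ge\ \theta\big(\kappa\,\nu(z)-\nu(a)\big)\qquad\text{for all }a\in A.\tag{3}$$

The case $\theta=0$ is the Minty condition.

**Theorem 2.** *Let $|u_i|,|\nu|\le1$ and $0<\epsilon\le1$. Suppose $\tilde G$ is $(\lambda,\mu)$-smooth, and put $\kappa=\lambda/(1-\mu)$. In time $\mathrm{Poly}(1/\epsilon,n,m,\kappa)$, one can compute an $\epsilon$-CCE $x$ of $G$ such that*
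$$\nu(x)\ge\kappa\,\nu(z)-\epsilon\qquad\text{for every attracting }z.$$
*In particular, $\nu(x)\ge\kappa\cdot\mathrm{OPT}-\epsilon$ if some optimal CCE is attracting.*

*Proof.* Put $\eta=\epsilon/4$, $\sigma=\epsilon/(n^2(1+\kappa))$ and $\delta=\eta\sigma\epsilon$. Use Hedge to compute a $\delta$-CCE $x$ of the game with utilities $u_i+\eta\nu$. This takes the stated time. The added term changes each deviation gain by at most $2\eta$, and $\delta+2\eta\le\epsilon$. So $x$ is an $\epsilon$-CCE of $G$.

In the perturbed game, agent $i$ gains at most $\delta$ by deviating from $x$ to $z_i$. Sum over $i$, and apply (3) and (1) averaged over $a\sim x$:
$$n\delta\ \ge\ \big(\theta+\eta n(1-\mu)\big)\big(\kappa\,\nu(z)-\nu(x)\big).$$
If $1-\mu\ge\sigma$, this gives $\kappa\nu(z)-\nu(x)\le\delta/(\eta\sigma)=\epsilon$.

If $1-\mu<\sigma$, then $\nu$ is nearly constant. For profiles $a,b$ that differ in one coordinate, (1) with $z=b$ gives $\nu(b)-\nu(a)\ge-n\sigma(1+\kappa)=-\epsilon/n$. Any two profiles are at most $n$ such steps apart, so $\nu(x)\ge\nu(z)-\epsilon\ge\kappa\nu(z)-\epsilon$. ∎

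Informally, the perturbation is too small to spoil the equilibrium, but the learners are accurate enough to respond to it.

**Corollary 2.** *Suppose $\tilde G$ is $(\lambda,\mu)$-smooth. The algorithm of Theorem 2 achieves $\nu(x)\ge\kappa\cdot\mathrm{OPT}-\epsilon$ in each of these cases:*

1. *every $G_\beta$ is $(\lambda,\mu)$-smooth;*
2. *$\nu=\sum_i u_i$ and $G$ is $(\lambda,\mu)$-smooth;*
3. *$G$ is a zero-sum polymatrix game.*

*Proof.* In each case every CCE is attracting. In case 1, sum the inequalities of Proposition 1 and take $\theta=0$. In case 2, smoothness of $G$ is (3) with $\theta=1-\mu$. Case 3 is verified in Appendix A.3. ∎

**Remarks.** Case 1, with $\lambda=\lambda_{\tilde G}$ and $\mu=\max\{\mu_G,\mu_{\tilde G}\}$, is the situation that the original proof asserts. There $\kappa=\rho$, and we obtain the target $\rho\cdot\mathrm{OPT}$ of its Lemma 2. Case 2 is already covered by Roughgarden (2015). Case 3 includes games with no dominant strategies, such as matching pennies, where the original assertion fails.

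The algorithm does not need to know $z$, $\theta$ or $\mathrm{OPT}$. Each agent queries only its own utility and $\nu$.

## 6 Future Work

Theorem 1 shows that some hypothesis beyond smoothness is needed unless P = NP, but we do not claim that (3) is the weakest one. It remains to determine which other classes of games admit a price-of-anarchy guarantee for every smooth objective. Congestion games with restricted strategy spaces are a natural first case.

## A Appendix: Proofs

### A.1 Proof that the Hard Instance Is a Linear Congestion Game

In a linear congestion game, a resource of slope $s$ used by $\ell$ agents costs each of them $s\ell$. Give each edge of $H$ a resource of slope $h$, and each vertex $v$ a resource $r_v$ of slope $1$. Each action uses the shared resources listed below, together with one private resource.

| Action | Shared resources | Cost of shared resources | Private slope |
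|---|---|---|---|
| $a_v=1$ | edges at $v$ | $h\deg v+h\sum_{w\sim v}a_w$ | $K-h\deg v$ |
| $a_v=0$ | $r_v$ | $1+a_*$ | $K-1$ |
| $a_*=1$ | all $r_v$ | $2h-\lvert S\rvert$ | $K+k-2h$ |
| $a_*=0$ | none | $0$ | $K$ |

All slopes are positive because $K\ge3h^2$. Adding the last two columns gives the costs $c_v$ and $c_*$. ∎

### A.2 Proof of the Converse in Theorem 1

We use a weak form of the sampling argument of Babichenko, Barman and Peretz (2014). Scale so that $|u_i|,|\nu|\le1$. Draw $T=\lceil4(m+2)/\epsilon^2\rceil$ independent profiles from an optimal CCE.

The $m$ deviation gains and $\nu$ take values in $[-2,2]$. By Chebyshev's inequality, each of their $m+1$ empirical means misses its expectation by more than $\epsilon$ with probability at most $1/(m+2)$. By a union bound, there is a list of $T$ profiles whose uniform distribution $x$ is an $\epsilon$-CCE with
$$\nu(x)\ge\mathrm{OPT}-\epsilon\ge y/\rho-\epsilon.$$

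Whether a list gives an $\epsilon$-CCE with $\nu(x)\ge y/\rho-\epsilon$ can be checked in time polynomial in the input size and $1/\epsilon$. Finding such a list is therefore an NP search problem, which is solvable in polynomial time if P = NP. ∎

### A.3 Proof of Corollary 2, Case 3

Here $u_i(a)=\sum_{j\ne i}p_{ij}(a_i,a_j)$, and $\sum_i u_i(a)=0$ for all $a$. Put $q_{ij}(s,t)=p_{ij}(s,t)+p_{ji}(t,s)$, so that $\sum_{i<j}q_{ij}(a_i,a_j)=0$ identically.

Fix $a,b\in A$. Taking the second difference of this identity in coordinates $i$ and $j$ cancels every term except $q_{ij}$, and gives
$$q_{ij}(b_i,a_j)+q_{ij}(a_i,b_j)=q_{ij}(a_i,a_j)+q_{ij}(b_i,b_j).$$
Summing over $i<j$ yields
$$\sum_i u_i(b_i,a_{-i})+\sum_i u_i(a_i,b_{-i})=0.$$
Now average over $b\sim z$, where $z$ is a CCE:
$$\sum_i\big[u_i(z_i,a_{-i})-u_i(a)\big]=-\sum_i u_i(a_i,z_{-i})\ge-\sum_i u_i(z)=0.$$
This is (3) with $\theta=0$. ∎
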